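# A Short Convergence Proof for the SQCQP Method for Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the main theorem of Fukushima, Luo and Tseng on their Sequential Quadratically Constrained Quadratic Programming (SQCQP) method for convex programs: near the solution, unit steps are accepted and convergence is quadratic. As in their work, we assume the Slater condition, locally Lipschitz Hessians, and a positive definite Hessian of the Lagrangian at every optimal multiplier. The proof uses one identity for the Lagrangian of the subproblem and one application of Hoffman's error bound. The same identity yields their global convergence theorem, for bounded iterates and under their conditions on the Hessian approximations. One of their two rules for switching between linear and quadratic constraints needs a parameter bound, which is missing from their local theorem. We supply this bound and show by example that it cannot be omitted.

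## 1 Introduction

This paper simplifies the convergence analysis of the *Sequential Quadratically Constrained Quadratic Programming* (SQCQP) method of Fukushima, Luo and Tseng [3]. The method minimizes a quadratic model of the objective subject to quadratic models of the constraints, and then performs a line search on the ℓ₁ penalty function. The main result [3, Theorem 4.1] is local quadratic convergence, free of the Maratos effect, under the Slater condition and second-order assumptions. Neither uniqueness of the multipliers nor strict complementarity is assumed.

The proof in [3] uses an existence theorem of Frank–Wolfe type, two arguments by contradiction with normalized sequences, and a preliminary linear error estimate. It treats each possible active set separately, applies Hoffman's bound three times, and inverts a reduced KKT matrix. Of these steps we retain only a single application of Hoffman's bound. The Lagrangian of the subproblem is a quadratic function whose minimum is the optimal value of the subproblem, and we evaluate it at three points. A strictly feasible point bounds the multipliers, the current iterate gives descent, and the optimal solution gives the quadratic rate. The first two evaluations also lead to the global theorem [3, Theorem 3.1], which we prove under its original hypotheses.

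The statement of the local theorem needs one correction. Two rules for choosing between linear and quadratic constraints are offered in [3], each with a parameter $\theta\in[0,1)$. For the second rule we prove the theorem exactly as stated. For the first rule it is false if $\theta$ is unrestricted (Example 4.1). We prove it for $\theta$ below an explicit positive threshold, which is sharp in that example. All our references to [3] concern the 2001 report, and we make no claim about the later journal version.

Several other analyses are related to this one. Polak, Mayne and Higgins [6] obtained convergence of order 3/2 for a method of this type for strongly convex semi-infinite minimax problems. Anitescu [1] obtained the same order for nonconvex programs under the Mangasarian–Fromovitz condition and quadratic growth. Solodov [8] replaced the switching rule by a slack variable. Fernández and Solodov [2] proved primal-dual quadratic convergence under linear independence, strict complementarity and second-order sufficiency, which exclude nonunique multipliers. Hager and Gowda [4] developed general error estimates for such degenerate problems. These are close in spirit to Lemma 4.2 below, but are not used. Our ingredients are classical. Comparing two saddle points is a standard device of convex sensitivity analysis, and the line search estimates are the usual ones, much as in [3]. Applying Hoffman's bound to the optimal multiplier set is also taken from [3]. What we add is the pair of inequalities (4.4) and (4.5), which give the primal and dual rates together without reference to active sets.

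Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the ℓ₁ norm, and $[t]_+:=\max\{0,t\}$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Beyond calculus, we use two results.

**Kuhn–Tucker theorem** [7, Theorems 28.2 and 28.3]. If a differentiable convex program on $\Re^n$ with finitely many inequality constraints has a strictly feasible point, then a point is optimal if and only if it satisfies the KKT conditions with some multiplier vector.

**Hoffman's bound** [5]. If $V=\{w\in\Re^m \mid w\ge0,\ Aw=a\}$ is nonempty, then there is a constant $C$ such that $\mathrm{dist}(v,V)\le C\|Av-a\|$ for all $v\ge0$.

## 2 Algorithm Description

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,m, \tag{2.1}$$

where $f,c_1,\dots,c_m$ are convex and twice continuously differentiable on $\Re^n$. Their gradients are denoted by $g,g_1,\dots,g_m$ and their Hessians by $G,G_1,\dots,G_m$. We write $c:=(c_1,\dots,c_m)^T$. The following assumption is always in force.

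**Assumption 1** *Problem (2.1) has an optimal solution, and a point $\bar x$ is given with $\bar c_i:=c_i(\bar x)<0$ for all $i$.*

Given an iterate $x$, a matrix $B\succeq O$ and weights $\alpha_i\in\{0,1\}$, define the models

$$q_0(p):=f(x)+g(x)^Tp+\tfrac12p^TBp,\qquad q_i(p):=c_i(x)+g_i(x)^Tp+\tfrac{\alpha_i}{2}p^TG_i(x)p,$$

and let $q:=(q_1,\dots,q_m)^T$. The subproblem is

$$\text{minimize } q_0(p)\quad\text{subject to}\quad q(p)\le0. \tag{2.2}$$

Its Lagrangian is $\ell(p,w):=q_0(p)+w^Tq(p)$, and its *KKT pairs* $(d,v)$ are the solutions of

$$\nabla_p\ell(d,v)=0,\qquad q(d)\le0,\qquad v\ge0,\qquad v^Tq(d)=0. \tag{2.3}$$

The two rules of [3] for the weights can be described together. Fix $\theta\in[0,1)$, and fix $\vartheta$ and $\tau$ by

$$\text{Rule A: }\ \vartheta=1,\ \tau=\theta;\qquad\qquad\text{Rule B: }\ \vartheta\in(\theta,1),\ \tau=0.$$

Let $\mathcal J:=\{i\mid c_i(x)\ge\theta\bar c_i\}$ and

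$$\kappa_i:=(\bar x-x)^TG_i(x)(\bar x-x),\qquad b_i:=\begin{cases}c_i(x)-\vartheta\bar c_i,& i\in\mathcal J,\\ -2(\vartheta-\theta)\bar c_i,& i\notin\mathcal J,\end{cases}$$

$$s_1:=\max_{i:\,c_i(x)>0}\frac{c_i(x)-\tau\bar c_i}{b_i},\qquad s_2:=\min\Big\{1,\min_{i\in\mathcal J}\frac{b_i}{\kappa_i}\Big\},\qquad s_3:=\min\Big\{1,\min_{i}\frac{b_i}{\kappa_i}\Big\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=b_i/0=+\infty$. The weights are chosen as follows:

$$\begin{array}{lcl}2s_1<s_3&\Longrightarrow&\alpha_i=1\text{ for all }i,\\ s_3\le2s_1<s_2&\Longrightarrow&\alpha_i=1\text{ exactly for }i\in\mathcal J,\\ s_2\le 2s_1&\Longrightarrow&\alpha_i=0\text{ for all }i.\end{array} \tag{2.4}$$

Rule A is [3, (2.4)–(2.6)], and Rule B is the alternative given after [3, (2.10)]. (For Rule A and infeasible $x$, the maximum defining $s_1$ is taken in [3] over $\mathcal J$. Its value is the same, since the ratio exceeds $\theta$ exactly when $c_i(x)>0$.)

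Each $b_i$ is positive, and where $c_i(x)=\theta\bar c_i$ it equals the smaller of its two defining expressions. Hence $b_i$ and $s_3$ are *positive lower semicontinuous* functions of $x$.

The penalty function, and the decrease predicted for a solution $d$ of (2.2), are

$$F_r(x):=f(x)+r\sum_{i=1}^m[c_i(x)]_+,\qquad P:=F_r(x)-f(x)-g(x)^Td-\tfrac12d^TG(x)d.$$

Since $q(d)\le0$, $P$ equals the quantity $F_r(x)-\bar F_r(x,d,\alpha)$ of [3].

**SQCQP Method**

**Step 0:** Choose $x^1\in\Re^n$, $r^0>0$, $\delta>0$, $\gamma,\sigma\in(0,1)$, and Rule A or B. Set $k=1$.

**Step 1:** Choose $B^k\succeq O$. Find a KKT pair $(d^k,v^k)$ of (2.2) with $x=x^k$, $B=B^k$ and the weights (2.4). Stop if $d^k=0$.

**Step 2:** Set $r^k:=r^{k-1}$ if $r^{k-1}\ge\max_iv_i^k+\delta$, and $r^k:=\max_iv_i^k+2\delta$ otherwise. With $(x,d,r)=(x^k,d^k,r^k)$, take as $\beta^k$ the first of the numbers $\beta=1,\gamma,\gamma^2,\dots$ for which

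$$F_r(x+\beta d)\le F_r(x)-\sigma\beta P. \tag{2.5}$$

Set $x^{k+1}:=x^k+\beta^kd^k$, increase $k$ by one, and return to Step 1.

Note that Step 2 ensures $r^k\ge\max_iv_i^k$. Both convergence proofs rest on the following lemma.

**Lemma 2.1** *Let $(d,v)$ be a KKT pair of (2.2), and let $M:=B+\sum_i\alpha_iv_iG_i(x)$. For all $p\in\Re^n$ and $w\ge0$,*

$$\ell(d,w)\ \le\ q_0(d)\ =\ \ell(p,v)-\tfrac12(p-d)^TM(p-d)\ \le\ \ell(p,v). \tag{2.6}$$

*In particular:*

(a) *If $q_i(p)\le-\varepsilon$ for $i=1,\dots,m$, then $q_0(d)+\varepsilon\|v\|_1\le q_0(p)$.*

(b) *If $r\ge\max_iv_i$, then $P\ge\frac12d^T(M+B-G(x))d$.*

**Proof.** The first inequality in (2.6) holds because $q(d)\le0$. The quadratic function $\ell(\cdot,v)$ has Hessian $M\succeq O$, and by (2.3) it has gradient zero and value $q_0(d)$ at $d$. This gives the rest of (2.6), and (a) follows at once. For (b), take $p=0$ to get $F_r(x)\ge\ell(0,v)=q_0(d)+\frac12d^TMd$, and use $P=F_r(x)-q_0(d)+\frac12d^T(B-G(x))d$. □

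## 3 Global Convergence

This section proves [3, Theorem 3.1] for both rules and every $\theta\in[0,1)$. It is not needed in Section 4. We first show that the subproblems are strictly feasible, uniformly on compact sets.

**Lemma 3.1** *For every compact $X\subset\Re^n$ there is an $\varepsilon>0$ with the following property. For each $x\in X$, with the weights (2.4), some $t\in(0,1]$ satisfies $q_i(t(\bar x-x))\le-\varepsilon$ for $i=1,\dots,m$.*

**Proof.** Let $\varphi_i:=\bar c_i-c_i(x)-g_i(x)^T(\bar x-x)$. By convexity $\varphi_i\ge0$, and the integral form of Taylor's remainder shows that $\varphi_i>0$ if $\kappa_i>0$. In the last case of (2.4), take $t=1$, which gives $q_i(\bar x-x)\le\bar c_i<0$.

In the first case take $t=s_3$, and in the second take $t=s_2$. Then $s_3\le t\le1$, $2s_1<t$ and $\alpha_it\kappa_i\le\min\{b_i,\kappa_i\}$. Moreover,

$$(1-t)c_i(x)+t\bar c_i\le-\tfrac12tb_i.$$

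Indeed, for $i\in\mathcal J$ the left side is at most $c_i(x)-tb_i$, and either $c_i(x)\le0$ or $c_i(x)\le s_1b_i<tb_i/2$. For $i\notin\mathcal J$ we have $c_i(x)<0$ and $\bar c_i\le-b_i/2$. Therefore

$$q_i(t(\bar x-x))=(1-t)c_i(x)+t\bar c_i-t\varphi_i+\tfrac12\alpha_it^2\kappa_i\le-s_3\big(\varphi_i+\tfrac12[b_i-\kappa_i]_+\big).$$

The function $s_3(\varphi_i+\frac12[b_i-\kappa_i]_+)$ is lower semicontinuous in $x$, and it is positive whether $\kappa_i>0$ or $\kappa_i=0$. So it has a positive minimum on $X$. □

The global theorem now follows by bounding the step sizes from below.

**Theorem 3.1** *Let Assumption 1 hold. Suppose that the iterates $x^k$ of the SQCQP method are bounded and that, for some positive constants $\mu,\mu_1,\mu_2$ and all $k$,*

$$2B^k-G(x^k)+\sum_{i=1}^m\alpha_i^kv_i^kG_i(x^k)\succeq\mu I,\qquad\mu_1I\succeq B^k\succeq\mu_2I,$$

*where $\alpha_i^k$ are the weights at $x^k$. Then either the method stops at an optimal solution of (2.1), or it generates an infinite sequence whose accumulation points are all optimal.*

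**Proof.** We omit the index $k$ where convenient. Each subproblem has a strongly convex objective and, by Lemma 3.1, a strictly feasible point. Hence it has a KKT pair. Lemmas 3.1 and 2.1(a) give

$$g(x)^Td+\tfrac{\mu_2}2\|d\|^2+\varepsilon\|v\|_1\le\|g(x)\|\,\|\bar x-x\|+\tfrac{\mu_1}2\|\bar x-x\|^2,$$

with $\varepsilon>0$ independent of $k$. Thus $d^k$ and $v^k$ are bounded, and so is $r^k$. Every change raises $r^k$ by at least $\delta$, so $r^k$ is eventually constant.

We have $c_i(x)+g_i(x)^Td\le q_i(d)\le0$, and the Hessians are bounded on bounded sets. Taylor's theorem therefore gives, uniformly in $k$ and $\beta\in[0,1]$,

$$f(x+\beta d)\le f(x)+\beta g(x)^Td+O(\beta^2\|d\|^2),\qquad[c_i(x+\beta d)]_+\le(1-\beta)[c_i(x)]_++O(\beta^2\|d\|^2).$$

Since $G(x)\succeq O$, it follows that for some constant $C>0$,

$$F_r(x+\beta d)\le F_r(x)-\beta P+C\beta^2\|d\|^2.$$

By Lemma 2.1(b), $P\ge\frac\mu2\|d\|^2$. Hence (2.5) holds for every $\beta\in(0,1]$ with $\beta\le(1-\sigma)\mu/(2C)$. The line search is therefore finite, and $\beta^k\ge\hat\beta$ for some $\hat\beta>0$.

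If $d^k=0$, then (2.3) is the KKT system of (2.1), so $x^k$ is optimal. If the method never stops, then for large $k$ the bounded sequence $F_r(x^k)$ decreases by at least $\frac12\sigma\hat\beta\mu\|d^k\|^2$ at step $k$. Hence $d^k\to0$. Given an accumulation point of $\{x^k\}$, choose a subsequence converging to it along which $v^k$ also converges. In the limit, (2.3) becomes the KKT system of (2.1), so the point is optimal. □

## 4 Local Quadratic Rate of Convergence

In this section we take $B=G(x)$. Let $x^*$ be an optimal solution of (2.1), and put $L(x,w):=f(x)+w^Tc(x)$ and $H(x,w):=\nabla_x^2L(x,w)$. The multiplier set at $x^*$ is the polyhedron

$$V^*:=\{w\ge0\mid\nabla_xL(x^*,w)=0,\ w^Tc(x^*)=0\}. \tag{4.1}$$

It is nonempty by the Kuhn–Tucker theorem. It is bounded because its elements satisfy $f(x^*)=L(x^*,w)\le f(\bar x)+w^Tc(\bar x)$.

**Assumption 2**

(a) *There is a $\mu^*>0$ such that $H(x^*,w)\succeq\mu^*I$ for all $w\in V^*$.*

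(b) *The Hessians $G,G_1,\dots,G_m$ are Lipschitz continuous near $x^*$.*

(c) *If Rule A is used, then $2\theta<s_3(x^*)$.*

Parts (a) and (b) are those of [3]. Part (c) is the correction announced in the introduction. It is void for Rule B and automatic for $\theta=0$.

Put $\lambda:=\mu^*/2$. By (a), continuity and the compactness of $V^*$,

$$H(x,w)\succeq\lambda I\quad\text{whenever }\|x-x^*\|\text{ and }\mathrm{dist}(w,V^*)\text{ are small enough.} \tag{4.2}$$

All constants below, including those in $O(\cdot)$, are independent of $x$ near $x^*$ and of the choice of KKT pair. The first lemma shows that the method is well defined near $x^*$.

**Lemma 4.1** *There is a constant $\rho$ such that, for all $x$ near $x^*$, every weight $\alpha_i$ equals 1, subproblem (2.2) has a KKT pair, and each KKT pair $(d,v)$ satisfies $\|v\|_1\le\rho$.*

**Proof.** Since $[c_i(x)]_+\to0$ as $x\to x^*$, we have $\limsup_{x\to x^*}s_1\le\tau/\vartheta=\tau$. Under either rule $2\tau<s_3(x^*)$, and $s_3$ is lower semicontinuous. Hence $2s_1<s_3$ near $x^*$, and all weights equal 1.

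At $x=x^*$, convexity gives $q_i(t(\bar x-x^*))\le t\bar c_i+\frac12t^2\kappa_i<0$ for $i=1,\dots,m$ and small $t>0$. Fix such a vector $\hat p:=t(\bar x-x^*)$. By continuity, there is an $\varepsilon>0$ such that $q_i(\hat p)\le-\varepsilon$ for these $i$ and all $x$ near $x^*$.

Fix $w\in V^*$. By (4.2), every feasible point $p$ of (2.2) satisfies

$$q_0(p)\ge\ell(p,w)\ge L(x,w)+\nabla_xL(x,w)^Tp+\tfrac\lambda2\|p\|^2.$$

So on the feasible set $q_0$ is coercive, and it is bounded below uniformly in $x$. Thus (2.2) has a solution, and the Kuhn–Tucker theorem provides a multiplier. Lemma 2.1(a) with $p=\hat p$ bounds every such multiplier. □

Near $x^*$, then, all the models are second-order Taylor polynomials, and $\ell(\cdot,w)$ has Hessian $H(x,w)$. Writing $c_0:=f$, we obtain from Assumption 2(b) that, for $x$ and $x+p$ near $x^*$,

$$q_i(p)=c_i(x+p)+O(\|p\|^3),\qquad\nabla q_i(p)=\nabla c_i(x+p)+O(\|p\|^2),\qquad i=0,\dots,m. \tag{4.3}$$

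The next lemma is the central estimate.

**Lemma 4.2** *For all $x$ near $x^*$, each KKT pair $(d,v)$ of (2.2) satisfies*

$$\|x+d-x^*\|+\mathrm{dist}(v,V^*)=O(\|x-x^*\|^2).$$

**Proof.** Let $w$ be the point of $V^*$ nearest to $v$. Both $v$ and $w$ are uniformly bounded. Put

$$p:=x^*-x,\qquad e:=\|p\|,\qquad h:=d-p,\qquad\Delta:=\|v-w\|,\qquad\eta:=-v^Tc(x^*)\ge0.$$

By (2.6), $\ell(d,w)\le\ell(p,v)$. Subtracting $\ell(p,w)$ from both sides gives

$$\nabla_p\ell(p,w)^Th+\tfrac12h^TH(x,w)h\le(v-w)^Tq(p).$$

By (4.3) and (4.1), $\nabla_p\ell(p,w)=O(e^2)$, and the right side equals $-\eta+O(e^3\Delta)$. So (4.2) yields, for some constant $C$,

$$\tfrac\lambda2\|h\|^2+\eta\le C\big(e^2\|h\|+e^3\Delta\big). \tag{4.4}$$

Next, (2.3) and (4.3) give

$$0=\nabla_p\ell(d,v)=\nabla_p\ell(p,v)+H(x,v)h=\nabla_xL(x^*,v)+O(e^2+\|h\|).$$

Thus $v\ge0$ satisfies the two equations in (4.1) with residuals of size $O(e^2+\|h\|)$ and $\eta$. By Hoffman's bound, after enlarging $C$,

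$$\Delta\le C\big(e^2+\|h\|+\eta\big). \tag{4.5}$$

Substitute (4.5) into (4.4). If $e\le1$ and $C^2e^3\le\frac12$, the result is

$$\tfrac\lambda2\|h\|^2+\tfrac12\eta\ \le\ (C+C^2)e^2\|h\|+C^2e^4\ \le\ \tfrac\lambda4\|h\|^2+O(e^4).$$

Hence $\|h\|=O(e^2)$ and $\eta=O(e^4)$, and (4.5) gives $\Delta=O(e^2)$. Since $h=x+d-x^*$, this is the claim. □

It remains to exclude the Maratos effect.

**Lemma 4.3** *Fix $\bar r>0$. For all $x$ near $x^*$, each KKT pair $(d,v)$ of (2.2), and each $r$ with $\max_iv_i\le r\le\bar r$, the test (2.5) holds with $\beta=1$.*

**Proof.** By Lemma 4.2, $\|d\|$ and $\mathrm{dist}(v,V^*)$ are $O(\|x-x^*\|)$. Lemma 2.1(b) and (4.2) then give $P\ge\frac12d^TH(x,v)d\ge\frac\lambda2\|d\|^2$. By (4.3) and $q(d)\le0$,

$$F_r(x+d)\le q_0(d)+O(\|d\|^3)=F_r(x)-P+O(\|d\|^3).$$

For $x$ near $x^*$, the last term is at most $(1-\sigma)\frac\lambda2\|d\|^2\le(1-\sigma)P$. □

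The main theorem follows by induction.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and fix the parameters of the SQCQP method. There is a neighborhood $X$ of $x^*$ such that, if $x^1\in X$ and $B^k=G(x^k)$ for all $k$, then the method is well defined and takes only unit steps. Moreover, $x^k\to x^*$ Q-quadratically and $\mathrm{dist}(v^k,V^*)\to0$ R-quadratically, unless the method stops, in which case it stops with $x^k=x^*$ and $v^k\in V^*$.*

**Proof.** Let $\bar r:=\max\{r^0,\rho+2\delta\}$, and let $K>0$ be the constant implied in Lemma 4.2. Let $X$ be a ball about $x^*$, of radius at most $1/(2K)$, on which Lemmas 4.1–4.3 apply.

Suppose that $x^k\in X$ and $r^{k-1}\le\bar r$, as is true for $k=1$. By Lemma 4.1, a KKT pair exists, and whichever one is chosen, Step 2 gives $\max_iv_i^k\le r^k\le\bar r$. By Lemma 4.2,

$$\|x^k+d^k-x^*\|+\mathrm{dist}(v^k,V^*)\le K\|x^k-x^*\|^2\le\tfrac12\|x^k-x^*\|. \tag{4.6}$$

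If $d^k=0$, this forces $x^k=x^*$ and $v^k\in V^*$. Otherwise Lemma 4.3 gives $x^{k+1}=x^k+d^k$, which lies in $X$, and the induction continues. Convergence and both rates follow from (4.6). □

Assumption 2(c) was used only to show that all weights equal 1 near $x^*$. The theorem therefore holds whenever the weights have this property, which is also the starting point of the proof in [3]. There, in Lemma 4.1, it is deduced from the assertion that $s_1$ is near 0 at infeasible points near $x^*$. Under Rule A, however, $s_1$ is near $\theta$ at such points. The following example shows that the theorem itself can then fail.

**Example 4.1** Let $n=2$, $m=1$, $a=(\frac54,0)^T$, $\bar x=0$ and

$$f(x)=\tfrac12\|x-a\|^2,\qquad c_1(x)=\tfrac12(\|x\|^2-1).$$

Assumptions 1, 2(a) and 2(b) hold with $x^*=(1,0)^T$ and $V^*=\{\frac14\}$. Under Rule A we have $s_2=s_3=\frac12$ whenever $\|x\|\ge1$, so Assumption 2(c) reads $\theta<\frac14$. Take any $\theta\in[\frac14,1)$, and let $\sigma=r^0=\frac12$ and $\delta=\frac18$.

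At an infeasible $x$ we have $s_1>\theta$, so $\alpha_1=0$. If $x$ is also near $x^*$, the linearized constraint is active, and the unique KKT pair is given by

$$x+d=T(x):=a-v(x)x,\qquad v(x)=\frac{a^Tx-\frac12}{\|x\|^2}-\frac12.$$

The map $T$ fixes $x^*$, and its Jacobian there is $\mathrm{diag}(0,-\frac14)$. So $T$ is a contraction of a small ball about $x^*$ on which $\frac18\le v(x)\le\frac38$. In particular, Step 2 keeps $r=\frac12$. Since $c_1(x+d)=\frac12\|d\|^2>0$, the point $x+d$ is again infeasible. Lemma 2.1(b) gives $P\ge\frac12\|d\|^2$, so

$$F_r(x+d)=F_r(x)-P+\tfrac14\|d\|^2\le F_r(x)-\sigma P,$$

and the unit step is accepted.

Starting from any infeasible $x^1$ in this ball, we thus have $x^{k+1}=T(x^k)$ for all $k$. The second coordinates satisfy $x_2^{k+1}=-v(x^k)x_2^k$, and hence $\|x^k-x^*\|\ge8^{1-k}|x_2^1|$. If $x_2^1\ne0$, convergence is only linear. □

## 5 Conclusion

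We have derived both convergence theorems for the SQCQP method from the relation (2.6). The hypotheses are those of [3], apart from the bound on $\theta$ that Rule A requires in the local theorem. The quadratic rate comes from the fact that the cubic error of the constraint models enters (4.4) multiplied by the distance to the multiplier set, and Hoffman's bound controls this distance.

The argument uses positive definiteness at the optimal multiplier nearest to $v$, which varies with $x$. It therefore does not settle the rate under the weaker quadratic growth condition of [1].

## References

[1] M. Anitescu, *A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming*, SIAM J. Optim., 12 (2002), pp. 949–978.

[2] D. Fernández and M.V. Solodov, *On local convergence of sequential quadratically-constrained quadratic-programming type methods, with an extension to variational problems*, Comput. Optim. Appl., 39 (2008), pp. 143–160.

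[3] M. Fukushima, Z.-Q. Luo and P. Tseng, *A sequential quadratically constrained quadratic programming method for differentiable convex minimization*, Technical Report 2001-011, November 12, 2001. A later version appeared in SIAM J. Optim., 13 (2003), pp. 1098–1119.

[4] W.W. Hager and M.S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Programming, 85 (1999), pp. 181–192.

[5] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] E. Polak, D.Q. Mayne and J.E. Higgins, *On the extension of Newton's method to semi-infinite minimax problems*, SIAM J. Control Optim., 30 (1992), pp. 367–389.

[7] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[8] M.V. Solodov, *On the sequential quadratically constrained quadratic programming methods*, Math. Oper. Res., 29 (2004), pp. 64–79.
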